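# An Area Theorem for Two-Stage Disjunctive Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The first stage of a two-stage pool testing procedure is a matrix chosen before the number $k$ of active items is known. We ask how well one matrix can serve all values of $k$ at once. Let $c_k$ be the average number of the $n$ items that $m$ disjunctive tests fail to exclude when $k$ uniformly chosen items are active. We prove that $\sum_{k\ge1}\ln(n/c_k)\le\pi^2m/6$ for every matrix, and that the constant is best possible. This yields an explicit formula which gives, up to absolute constant factors, the minimum expected number of tests of a zero-error two-stage procedure for every $n$ and every symmetric distribution. For $(\ln n)^2\ll m\le n^\theta$ with $\theta<1$ fixed, we show that $(6\pi^{-2}\ln^22+o(1))\,m\ln\ln n$ rows are necessary and sufficient to bring every $c_k$ within a factor of two of its minimum over matrices with $m$ rows. We also answer a question of Knill on random matrices. For additive tests followed by individual retests, the method gives exact asymptotics for a class of distributions that includes the Bernoulli scheme with $p=1/n$.

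**Index Terms**—Area theorem, disjunctive testing, entropy, pool testing, random selection, symmetric distributions, universal bounds.

## I. INTRODUCTION

In pool testing, an unknown set of *active* items is to be found by asking whether chosen subsets, the *pools*, meet it. Two-stage procedures go back to Dorfman [7]. They test a fixed family of pools in parallel and then test individually each item whose status remains in doubt.

Knill [15] discovered that the cost of such a procedure can be governed by very improbable numbers of active items. If each of $n$ items is active independently with probability $p=1/n$, the optimal expected number of tests has order $(\ln n)^2/\ln\ln n$, although the entropy has order $\ln n$. Berger and Levenshtein [4] found the order of the optimum in several ranges of $p$, with a different expression in each. Mézard and Toninelli [17] found the leading constant for $p=n^{-\gamma}$, $0<\gamma<1/2$, and Aldridge [1] studied constant $p$.

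The combinatorial lower bounds of [15] and [4] (see also [16]) apply to any symmetric distribution, but they treat each number $k$ of active items separately. The same is true of the bounds in [2] and [13] on the probability that a random set is covered by $k$ independent copies. These results leave open the possibility that one matrix is nearly optimal for all $k$.

We show that the different values of $k$ in fact compete for a fixed resource, of which each test supplies at most $\pi^2/6$ units. Up to constant factors, this one constraint determines the cost of two-stage testing under every symmetric distribution. Section II contains the definitions and a description of the results.

## II. DEFINITIONS AND MAIN RESULTS

We use the model of [4]. Let $A$ be a binary $m\times n$ matrix. Its rows are the pools, and its columns $B_1,\dots,B_n$ are regarded as subsets of $N_m=\{1,\dots,m\}$. The *syndrome* of a set $X\subseteq N_n$ of active items is $S=\bigcup_{i\in X}B_i$, and the *weight* of $X$ is $|X|$. The elements of
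$$\overline X=\{i:B_i\subseteq S\}$$
are the *candidates*. Thus $\overline X$ is the largest set with syndrome $S$.

An item is *unresolved* if it belongs to some, but not all, of the subsets of $N_n$ with syndrome $S$. The second stage tests the $u(A,X)$ unresolved items, so the procedure is correct for every $X$. A candidate that is not unresolved is active and is the only candidate in some pool. Hence
$$|\overline X|-\min(m,|X|)\le u(A,X)\le|\overline X|.\tag{1}$$

A distribution $P$ of $X$ is *symmetric* if sets of equal weight are equiprobable. Write $P(k)=\Pr\{|X|=k\}$ and $\bar k=\sum_kkP(k)$. Let $\bar u(A,P)$ be the mean of $u(A,X)$, and put
$$E(P)=\min_A\,\bigl(m+\bar u(A,P)\bigr),$$
the minimum being over all matrices with $n$ columns. Clearly $E(P)\ge1$, and (1) gives $E(P)\ge\bar k$.

Let $c_k=c_k(A)$ be the average of $|\overline X|$ over the sets of weight $k$. For $k<n$, let $f_k$ be the probability that a uniformly chosen item outside such a set is a candidate. Both sequences are nondecreasing, and $c_k=k+(n-k)f_k$. The universal bound of [4, Theorem 2] rests on the inequality $c_k\ge n2^{-m/k}$, that is,
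$$k\ln\frac n{c_k}\le m\ln2.\tag{2}$$
This limits each rectangle inscribed under the graph of $\ln(n/c_k)$. Our basic result limits the whole area under the graph:
$$\sum_{k=1}^n\ln\frac n{c_k}\le\frac{\pi^2}6\,m.\tag{3}$$

To state its main consequence, let $F(k)=P(1)+\dots+P(k)$, with $F(0)=0$, and let $F^*$ be the least concave majorant of $F$ on $[0,n]$. Put
$$x_k=n\bigl(F^*(k)-F^*(k-1)\bigr),$$
so that $x_1\ge\dots\ge x_n\ge0$. This is the usual isotonic regression of the sequence $nP(k)$. If $P(1)\ge P(2)\ge\cdots$, then simply $x_k=nP(k)$. Define
$$\Phi=\Phi(P)=\sum_{k=1}^n\varphi(x_k),\qquad \varphi(x)=\min_{r\ge0}\,(r+xe^{-r})=\begin{cases}x,&x\le1,\\1+\ln x,&x>1.\end{cases}\tag{4}$$
We prove that for every $n$ and every symmetric $P$
$$\tfrac38\,\Phi(P)\le E(P)\le5\,\Phi(P)+1.\tag{5}$$
When $\bar k+\ln n=o(\Phi)$, the constants improve asymptotically to $6/\pi^2$ and $1/\ln^22$, and both are best possible.

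For example, the Bernoulli scheme with $p=1/n$ has $\Phi\sim(\ln n)^2/(2\ln\ln n)$, in agreement with [15]. If $P(k)$ is proportional to $2^{-k}$, then (5) shows that $E(P)$ has order $(\ln n)^2$. If $P(k)$ is proportional to $k^{-\gamma}$ for $k\ge1$, with $\gamma>1$ fixed, then $E(P)$ has order $n^{1/\gamma}$.

Section III gives the constructions, and Section IV proves (3). Section V proves (5), finds the size of a matrix that is good at all weights, and answers Knill's question. Section VI treats additive tests. We first record some properties of the numbers $x_k$.

*Lemma 1:* If $y_1\le\dots\le y_n$, then
$$\sum_{k=1}^nx_ky_k\le n\sum_{k=1}^nP(k)y_k.\tag{6}$$
The two sides are equal whenever $y_k$ is a function of $x_k$. Moreover,
$$\bar k\le\sum_{k=1}^n\min(1,x_k),\tag{7}$$
and for integers $1\le k\le b\le n$
$$\frac nb\Pr\{k\le|X|\le b\}\le x_k\le\frac nk,\qquad\sum_{j\ge k}x_j\le n\Pr\{|X|\ge k\}.\tag{8}$$

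*Proof:* Call an integer $a$ a *contact point* if $F^*(a)=F(a)$. The points $0$ and $n$ are contact points, and so is every $a$ with $x_a>x_{a+1}$. Summation by parts gives
$$\sum_{k=1}^n\bigl(x_k-nP(k)\bigr)y_k=n\sum_{k=1}^{n-1}\bigl(F^*(k)-F(k)\bigr)(y_k-y_{k+1}),$$
which proves (6) and the case of equality.

The number $a$ of indices with $x_k>1$ is a contact point. Hence the right side of (7) equals $a+n\Pr\{|X|>a\}$, which is at least $\bar k$.

Now let $a$ be the largest contact point below $k$. By concavity,
$$\frac{x_k}n=\frac{x_{a+1}}n\ge\frac{F^*(b)-F(a)}{b-a}\ge\frac{F(b)-F(k-1)}b.$$
The rest of (8) follows from $x_1+\dots+x_k\le n$ and $F^*(n)-F^*(k-1)\le F(n)-F(k-1)$. ∎

## III. UPPER BOUNDS FROM RANDOM PARTITIONS

For $z>0$, a *layer with parameter* $z$ consists of $q=\lceil z\rceil+1<z+2$ pools. Each item is placed in one of them, uniformly and independently. Layers of equal size are standard in hashing and pool testing (compare [5], [1]). We shall combine layers of different sizes.

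Put $g(t)=-\ln(1-e^{-t})$. This function is decreasing, and $\int_0^\infty g(t)\,dt=\pi^2/6$. Since $(1-1/q)^k\ge e^{-k/z}$, a matrix formed by independent layers with parameters $z_1,z_2,\dots$ satisfies
$$\mathbf Ef_k\le\prod_y\bigl(1-e^{-k/z_y}\bigr)=\exp\Bigl(-\sum_yg(k/z_y)\Bigr).\tag{9}$$
In particular, a layer with parameter $\kappa/\ln2$ contributes a factor of at most $1/2$ for every $k\le\kappa$.

*Theorem 1:* For every symmetric $P$,
$$E(P)\le\frac{\Phi(P)}{\ln^22}+2\log_2\max(1,x_1)+1.\tag{10}$$

*Proof:* Put $w_k=\lfloor\log_2\max(1,x_k)\rfloor$. For $y=1,\dots,w_1$, let $\kappa_y$ be the number of indices $k$ with $w_k\ge y$, and take a layer with parameter $\kappa_y/\ln2$. Add the pool $N_n$, so that $c_0=0$. There are at most $1+2w_1+\sum_kw_k/\ln2$ rows.

For $y\le w_k$ we have $\kappa_y\ge k$, so (9) gives $\mathbf Ec_k\le k+n2^{-w_k}$. By (1), (7), and the case of equality in (6),
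$$E(P)\le1+2w_1+\sum_{k=1}^n\Bigl(\frac{w_k}{\ln2}+x_k2^{-w_k}+\min(1,x_k)\Bigr).$$
We check that the $k$th summand is at most $\varphi(x_k)/\ln^22$, using $1/\ln^22>2$. If $x_k<1$, the summand is $2x_k$. Otherwise, put $z=x_k2^{-w_k}\in[1,2)$. Then $z+1\le2(1+\ln z)$, while
$$\frac{\varphi(x_k)}{\ln^22}=\frac{w_k}{\ln2}+\frac{1+\ln z}{\ln^22}.$$
This proves (10). ∎

Theorem 1 gives a layer no credit beyond the factor $1/2$. The next construction uses the whole function $g$.

*Lemma 2:* For each $\delta\in(0,1/4)$ there is a constant $C_\delta$ with the following property. If $1\le L\le\beta<n/2$, then some matrix with $n$ nonzero columns and at most
$$(1+\delta)^2\frac6{\pi^2}\,\beta\ln L+C_\delta\beta$$
rows satisfies
$$f_k\le\tfrac12\exp\bigl(-\min(\beta/k,L)\bigr),\qquad1\le k\le2\beta.\tag{11}$$

*Proof:* Choose $C>1$ with $\int_{1/C}^Cg\ge\pi^2/(6(1+\delta))$. Put $a=6(1+\delta)^2\beta/\pi^2$, so that $\beta/2\le a\le\beta$, and put $Y=\lceil CL\rceil$. Take layers with parameters $a/y$, $y=1,\dots,Y$, and $R$ further layers with parameter $2\beta/\ln2$. Here $R$ will depend only on $\delta$. The number of rows is at most
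$$a(1+\ln Y)+2Y+R(2\beta/\ln2+2),$$
which has the required form.

Let $k_0=\lfloor2\beta\rfloor$, and let $k_j=\lfloor\beta/j\rfloor$ for integers $1\le j\le L$. The last $R$ layers give $\mathbf Ef_{k_j}\le2^{-R}$ for all $j$. If $2C\le j\le L$, then $t=\beta/(ja)$ lies in $[1/j,2/j]$, so $t\le1/C$ and $Yt\ge C$. Therefore
$$\sum_{y=1}^Yg(k_jy/a)\ge\sum_{y=1}^Yg(yt)\ge\frac1t\int_t^{Yt}g\ge(1+\delta)j.$$
It follows from (9) that
$$\mathbf E\sum_{0\le j\le L}e^{j+2}f_{k_j}\le2^{-R}e^2\Bigl(\sum_{0\le j<2C}e^j+\sum_{j\ge0}e^{-\delta j}\Bigr)\le1$$
for a suitable $R$. Hence some matrix has $f_{k_j}\le e^{-j-2}$ for all $j$. Given $k\le2\beta$, take $j=\lfloor\min(\beta/k,L)\rfloor$. Then $k\le k_j$, and (11) follows. ∎

## IV. UNIVERSAL BOUNDS FOR ALL WEIGHTS AT ONCE

We prove (3) in a form that applies to arbitrary random sets. The argument is modeled on a fact about random walks on groups: the information that the position carries about the first step is an increment of entropy [14]. Unions cannot be inverted, so a further term appears, namely, the entropy erased by a step. The name of the theorem is borrowed from the area theorems of iterative decoding [3]. Entropies are in nats, and $h(x)=-x\ln x-(1-x)\ln(1-x)$.

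*Theorem 2 (Area Theorem):* Let $Z_0,Z_1,\dots$ be independent, identically distributed random subsets of $N_m$, and let
$$\varepsilon_k=\Pr\{Z_0\subseteq Z_1\cup\dots\cup Z_k\}.$$
Then
$$\sum_{k=1}^\infty\ln\frac1{\varepsilon_k}\le\frac{\pi^2}6\,m.\tag{12}$$
No smaller constant is valid for all $m$.

*Proof:* Let $\nu$ be the common distribution. Put $U_0=\emptyset$, $U_k=U_{k-1}\cup Z_k$, and $I_k=I(Z_k;U_k)$. Given $U_k=U$, the distribution of $Z_k$ is supported on the subsets of $U$. Its divergence from $\nu$ is therefore at least $-\ln\nu\{Z:Z\subseteq U\}$. Averaging over $U$ and using Jensen's inequality, we obtain
$$I_k\ge\ln\frac1{\varepsilon_k}.\tag{13}$$

The set $U_{k-1}$ is independent of $Z_k$, and the two together determine $U_k$. Hence
$$H(U_{k-1})=H(U_{k-1},U_k\mid Z_k)=H(U_k\mid Z_k)+H(U_{k-1}\mid U_k,Z_k),$$
and so
$$I_k=H(U_k)-H(U_{k-1})+H(U_{k-1}\mid U_k,Z_k).\tag{14}$$

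Let $q_j=\Pr\{j\notin Z_0\}$, so that $\Pr\{j\notin U_k\}=q_j^k$. The sets $U_{k-1}$ and $U_k$ agree outside $Z_k$. By subadditivity of entropy and the independence of $U_{k-1}$ and $Z_k$,
$$H(U_{k-1}\mid U_k,Z_k)\le H(U_{k-1}\cap Z_k\mid Z_k)\le\sum_{j=1}^m(1-q_j)\,h(q_j^{k-1}).$$
Summing (14), and applying subadditivity also to $H(U_K)$, gives
$$\sum_{k=1}^KI_k\le\sum_{j=1}^m\Bigl(h(q_j^K)+(1-q_j)\sum_{k=1}^{K-1}h(q_j^k)\Bigr).\tag{15}$$

Indices with $q_j\in\{0,1\}$ contribute nothing. For $0<q<1$ we have $h(q^K)\to0$ as $K\to\infty$. Since $h(x)/x$ is decreasing,
$$(1-q)\sum_{k\ge1}h(q^k)=\sum_{k\ge1}(q^k-q^{k+1})\frac{h(q^k)}{q^k}\le\int_0^1\frac{h(x)}x\,dx=\frac{\pi^2}6.$$
Together with (13) and (15), this proves (12).

If $Z_0$ is a uniformly chosen singleton and $m\ge2$, then $\varepsilon_k=1-(1-1/m)^k$. The sum in (12) is then at least $\sum_kg(k/(m-1))$, which is $(1+o(1))\pi^2m/6$ as $m\to\infty$. ∎

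*Corollary 1:* Every binary $m\times n$ matrix satisfies (3), and the constant in (3) is best possible.

*Proof:* Let the $Z_j$ be the columns of independent, uniformly chosen items. The first $k$ of these items form a set of weight at most $k$, which is uniform given its weight. Thus $n\varepsilon_k\le c_k$, and (12) gives (3). For Dorfman's partition into $m$ equal pools, $c_k/n\to1-(1-1/m)^k$ as $n\to\infty$, so sharpness follows as in Theorem 2. ∎

We also need a bound for a single large weight. It follows from the correlation argument of [17] (see also [1]).

*Lemma 3:* For each $\delta>0$ there is a constant $C'_\delta$ such that, for every $m\times n$ matrix with $n\ge2$,
$$c_k\ge n\exp\Bigl(-\frac{(1+\delta)m\ln^22}k\Bigr)-1\qquad\text{if }C'_\delta\ln n\le k\le n.$$

*Proof:* Let the items be active independently with probability $1-e^{-\lambda}$, where $n\lambda=k/(1+\delta)$. Discard empty pools, and let $d_j$ be the size of pool $j$. Increasing events are positively correlated under a product measure [12], so
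$$\Pr\{i\in\overline X\}\ge\exp\Bigl(-\sum_{j\in B_i}g(\lambda d_j)\Bigr).$$
The arithmetic–geometric mean inequality and the standard bound $tg(t)\le\ln^22$ give
$$\mathbf E|\overline X|\ge n\exp\Bigl(-\frac1n\sum_jd_jg(\lambda d_j)\Bigr)\ge n\exp\Bigl(-\frac{m\ln^22}{n\lambda}\Bigr).$$
On the other hand, $\mathbf E|\overline X|\le c_k+n\Pr\{|X|>k\}$. Since $\mathbf E|X|\le k/(1+\delta)$, the Chernoff bound makes the last term at most $1$ when $C'_\delta$ is large. ∎

## V. THE MINIMUM EXPECTED NUMBER OF TESTS FOR SYMMETRIC DISTRIBUTIONS

We now combine the results of Sections III and IV.

*Theorem 3:* For every $n$ and every symmetric $P$, the inequalities (5) hold, and
$$\frac6{\pi^2}\bigl(\Phi(P)-\bar k\bigr)\le E(P)\le\frac{\Phi(P)}{\ln^22}+2\log_2n+1.\tag{16}$$
Each of the constants $6/\pi^2$ and $1/\ln^22$ is the limit of $E(P)/\Phi(P)$ along some sequence of symmetric distributions with $\bar k+\ln n=o(\Phi)$.

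*Proof:* Take an optimal matrix, and use $r=\ln(n/c_k)$ in (4). By (3), (6), and (1),
$$\Phi\le\sum_{k=1}^n\Bigl(\ln\frac n{c_k}+x_k\frac{c_k}n\Bigr)\le\frac{\pi^2}6m+\sum_{k=1}^nP(k)c_k\le\frac{\pi^2}6E(P)+\bar k.$$
This is the lower bound in (16). Since $\bar k\le E(P)$ and $1+\pi^2/6<8/3$, it also gives the lower bound in (5). The upper bounds follow from (10), because $x_1\le n$, $\ln\max(1,x_1)\le\Phi$, and $1/\ln^22+2/\ln2<5$.

For the first sequence, let $b=\lfloor\frac12\ln n\rfloor$ and
$$P(k)=e^{b/k}/n,\qquad1\le k\le b,\tag{17}$$
with the remaining mass at weight $0$. Then $\bar k=o(1)$ and $\Phi=\sum_{k\le b}(1+b/k)\sim b\ln b$. The matrix of Lemma 2 with $\beta=L=b$ has $\bar u\le\bar k+b/2$. Since $\delta$ is arbitrary, $E(P)\sim6\Phi/\pi^2$.

For the second sequence, take the Bernoulli scheme with $p=n^{-1/3}$. By [17, Theorem 1], $E(P)\sim np\ln(1/p)/\ln^22$. For fixed $\delta>0$ and $K=\lceil(1+\delta)np\rceil$, (8) gives
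$$\Phi\le\sum_{k\le K}\Bigl(1+\ln\frac nk\Bigr)+n\Pr\{|X|>K\}=(1+\delta+o(1))\,np\ln\frac1p.$$
Together with (16), this shows that $E(P)\sim\Phi/\ln^22$ and $\bar k+\ln n=o(\Phi)$. ∎

For the distribution (17), $E(P)$ has order $\ln n\ln\ln n$. Applying (2) to each weight yields a lower bound of at most $\min_m\bigl(m+n\sum_{k\ge1}P(k)2^{-m/k}\bigr)=O(\ln n)$. Thus (2) does not suffice to prove (5).

Call a matrix $A$ with $n$ columns *$m$-universal* if $c_k(A)\le2c_k(A')$ for every $k$ and every $m\times n$ matrix $A'$. Equivalently, under every symmetric distribution, $A$ leaves on average at most twice as many candidates as the best matrix with $m$ rows. Let $M(n,m)$ be the least number of rows of such a matrix.

*Theorem 4:* Fix $\theta<1$. If $n\to\infty$, $m/(\ln n)^2\to\infty$, and $m\le n^\theta$, then
$$M(n,m)\sim\frac{6\ln^22}{\pi^2}\,m\ln\ln n.$$

*Proof:* Put $b=m\ln^22$ and $L=\ln n$. Let $b/((1-\theta)L)\le k\le b$, so that $k\le n^\theta\le ne^{-b/k}$. Take $\lfloor m/(k/\ln2+2)\rfloor$ layers with parameter $k/\ln2$, and pad with empty pools. By (9), some matrix $A'$ with $m$ rows has
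$$c_k(A')\le k+2ne^{-b/(k+2)}\le3ne^{-b/(k+2)}.$$
An $m$-universal matrix therefore has $\ln(n/c_k)\ge b/(k+2)-\ln6$ throughout this range of $k$. Summing and applying (3), we obtain
$$\frac{\pi^2}6M(n,m)\ge b\ln L-O(b).$$

Conversely, fix $\delta\in(0,1/4)$, and let $A$ be the matrix of Lemma 2 with $\beta=(1+\delta)b$. It suffices to show that $A$ is $m$-universal for large $n$. Let $A'$ have $m$ rows. We have $c_0(A)=0$. For $k\ge1$, put $z=ne^{-\beta/k}$. Always $c_k(A')\ge k$, and for $k>\beta/L$ Lemma 3 gives $c_k(A')\ge z-1$. There are three cases.

- If $k\le\beta/L$, then $c_k(A)\le k+1\le2k$.
- If $\beta/L<k\le2\beta$, then $c_k(A)\le k+z/2\le2\max(k,z-1)$.
- If $k>2\beta$, then $c_k(A)\le n\le2(ne^{-1/2}-1)\le2(z-1)$.

In each case $c_k(A)\le2c_k(A')$. ∎

The random matrices of [15] and [4] have independent entries, each equal to one with the same probability $s$. For this ensemble
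$$\mathbf Ef_k=\bigl(1-s(1-s)^k\bigr)^m.\tag{18}$$
Knill [15, Problem 6.3] asked whether this construction is optimal up to a constant factor for every symmetric distribution. Let $G(P)$ be the infimum, over $m$ and $s$, of the expected number of tests averaged over the ensemble. We append the pool $N_n$, at the cost of one test, so that weight $0$ plays no part. With performance measured by this average, as in [15], the answer is negative.

*Theorem 5:* As $n\to\infty$, the supremum of $G(P)/E(P)$ over symmetric distributions has order $\ln n/(\ln\ln n)^2$.

*Proof:* Put $L=\ln n$, $\ell=\ln L$, and $R=L/\ell^2$, and let $n$ be large.

For the lower bound, let $K=\lfloor L/\ell\rfloor$, $P(1)=1/2$, and $P(K)=L^2/n$, with the remaining mass at weight $0$. Then $\Phi\le1+L+K(1+2\ell)$, so $E(P)=O(L)$ by (5).

Suppose that $m$ and $s$ give an average cost of at most $L^2/4$. Inactive candidates are unresolved, so weight $K$ forces $\mathbf Ef_K\le1/2$. By (18) and Bernoulli's inequality, $ms(1-s)^K\ge1/2$. Hence $(1-s)^K\ge L^{-2}$, that is, $-\ln(1-s)\le2\ell/K$. Weight $1$ forces $(n-1)(1-s)^m\le L^2/2$, so that $-m\ln(1-s)\ge L/2$. It follows that $m\ge KL/(4\ell)$. Thus $G(P)\ge(1/4-o(1))RL$.

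For the upper bound, let $P$ be any symmetric distribution, and take
$$1/s=2+8\Phi/\ell^2,\qquad m=\lceil80R\Phi\rceil.$$
Consider an index $k$ with $x_k>R$. Since $k\ln x_k\le\Phi$ and $\ln R\ge\ell/2$, we have $sk\le\ell/4$ and $\ln x_k\le\min(L,\Phi/k)$. Consequently
$$e^{2sk}\,\frac{\ln x_k}s\le\begin{cases}\sqrt L\,\Phi,&sk\ge1,\\e^2(2\Phi+8R\Phi),&sk<1.\end{cases}$$
Both expressions are at most $m$. As $1-s\ge e^{-2s}$, the right side of (18) is at most $1/x_k$.

Put $y_k=1/x_k$ when $x_k>R$, and $y_k=1$ otherwise. Then $x_ky_k\le R\varphi(x_k)$ for all $k$. The case of equality in (6) gives $G(P)\le1+m+\bar k+R\Phi$, which is $O(R\,E(P))$ by (5). ∎

## VI. ASYMPTOTIC BEHAVIOR FOR ADDITIVE TESTS

The framework of [4] also allows tests that report the number of active items in a pool. The syndrome is then the integer sum of the active columns. Define unresolved items as before, and let $E^+(P)$ be the minimum expected number of tests when they are retested individually. In this section $\overline X$ is the union of all sets with the same syndrome as $X$, and $c_k$ is its average size at weight $k$. Again $|\overline X|\le|X|+u(A,X)$.

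For a known weight $K=n^\theta$, the threshold for identification with high probability is $2K\ln(n/K)/\ln K$ tests [8], [10], [11]. We combine the variance and first-moment arguments used for that problem with the area method. Addition erases nothing, and the resulting bound is asymptotically exact.

Let $\psi:[0,1]\to[0,1]$ be continuous, nonincreasing, and positive on $[0,1)$. A sequence of symmetric distributions has *scale* $K=K(n)$ and *profile* $\psi$ if, for each fixed $t$,
$$\Pr\{|X|\ge tK\}=\begin{cases}n^{\psi(t)-1+o(1)},&0<t<1,\\o(1/n),&t>1.\end{cases}\tag{19}$$

*Theorem 6:* If (19) holds with $K\to\infty$ and $K=n^{o(1)}$, then
$$E^+(P)\sim\frac{2\Phi(P)}{\ln K},\qquad\Phi(P)\sim K\ln n\int_0^1\psi(t)\,dt.$$

*Proof:* For $0<t<1$, (19) implies
$$\Pr\{tK\le|X|\le2K\}=n^{\psi(t)-1+o(1)}.\tag{20}$$
By (8), $x_{\lceil tK\rceil}=n^{\psi(t)+o(1)}$ for $0<t<1$, and $\sum_{k\ge tK}x_k=o(1)$ for $t>1$. Since $\varphi(x_k)\le1+\ln n$, bounded convergence gives the formula for $\Phi$.

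*Upper bound.* Fix $\delta\in(0,1)$ and an integer $J\ge2$, and put $D=\lceil n^{1/J}\rceil$. Label the items by distinct words of length $J$ over $D$ letters. A *cell of level* $y$ consists of the items with a given prefix of length $y$.

For $1\le y\le J$, let $t_y$ be the length of the interval $\{t:\psi(t)>(y-2)/J\}$, and put $\kappa_y=(t_y+\delta)K$. These numbers are nonincreasing in $y$, and
$$\frac1J\sum_{y=1}^Jt_y\le\int_0^1\psi+\frac2J.$$
By (19),
$$\Pr\{|X|>\kappa_1\}=o(1/n),\qquad\Pr\{|X|>\kappa_y\}\le n^{(y-2)/J-1+o(1)}\quad(y\ge2).\tag{21}$$
Use the pool $N_n$ and, for each $y$, another $m_y=\lceil(2+\delta)\kappa_y\ln D/\ln K\rceil$ independent random pools. Each of these includes each cell of level $y$ independently with probability $1/2$.

Say that level $y$ is *determined* if every set with the same syndrome as $X$ has as many elements as $X$ in each cell of that level. Level $0$ is always determined. Fix $X$ with $1\le|X|\le\kappa_y$, and let $v$ be its vector of counts at level $y$. Let $V$ be the set of count vectors at level $y$ that are compatible with the counts of $X$ at level $y-1$. Then $|V|\le D^{\kappa_y}$.

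The members of $V$ have entries at most $\kappa_y$ and are supported on a common set of at most $\kappa_yD$ cells. Put $d=\lfloor K/\ln^2K\rfloor$. The number of members that differ from $v$ in at most $d$ places is at most
$$\bigl(\kappa_y(\kappa_y+1)D\bigr)^d=D^{(1+o(1))d}.$$
A random pool fails to distinguish $v'\ne v$ from $v$ with probability at most $1/2$. If they differ in $j$ places, Erdős's Littlewood–Offord inequality [9] bounds this probability by $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$. Hence the probability that some other member of $V$ is not distinguished from $v$ is at most
$$D^{(1+o(1))d}\,2^{-m_y}+D^{\kappa_y}d^{-m_y/2}=o(1/n),$$
uniformly in $X$. Here we used $d\ln D=o(m_y)$, $m_y/\ln n\to\infty$, and $\ln d\sim\ln K$.

By induction on $y$, outside an event of probability $o(1/n)$, every level with $|X|\le\kappa_y$ is determined. If level $J$ is determined, no item is unresolved. Otherwise, let $y$ be the first level with $|X|>\kappa_y$. The number of unresolved items is at most $n$ if $y=1$, and at most $\kappa_1D^{J-y+1}=n^{1-(y-1)/J+o(1)}$ if $y\ge2$. By (21), its mean is $o(1)$. Thus
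$$E^+(P)\le(2+\delta+o(1))\Bigl(\int_0^1\psi+\frac2J+\delta\Bigr)\frac{K\ln n}{\ln K}.$$
Now let $J\to\infty$ and $\delta\to0$.

*Lower bound.* Take an optimal matrix. By the upper bound, $\bar u\le n^{o(1)}$. Put $T=\lfloor2K\rfloor$, choose distinct items $i_1,\dots,i_T$ uniformly, and let $S_k$ be the syndrome of the first $k$ of them. By the chain rule,
$$H(S_T)=\sum_{k=1}^TI(i_k;S_T\mid i_{k+1},\dots,i_T).\tag{22}$$
For $k\le k'\le T$, the variables $S_T,i_{k+1},\dots,i_T$ determine $S_{k'}$ by subtraction. This confines $i_k$ to a set of mean size $c_{k'}$. By Jensen's inequality, the $k$th term of (22) is at least $\ln(n-T)-\ln c_{k'}$.

Fix $t\in(0,1)$. By (20), some $k'\in[tK,2K]$ satisfies
$$c_{k'}\le2K+\frac{\bar u}{\Pr\{tK\le|X|\le2K\}}\le n^{1-\psi(t)+o(1)}.$$
Every term of (22) with $k\le tK$ is therefore at least $(\psi(t)-o(1))\ln n$, and all terms are nonnegative. Applying this on finer and finer finite grids of values of $t$ gives
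$$H(S_T)\ge(1-o(1))\,K\ln n\int_0^1\psi.$$

Each coordinate of $S_T$ is hypergeometric, with variance at most $T/4$. An integer-valued variable of variance $\sigma^2$ has entropy at most $\frac12\ln\bigl(2\pi e(\sigma^2+\frac1{12})\bigr)$ [6]. Hence $H(S_T)\le(\frac12+o(1))\,m\ln K$, which completes the proof. ∎

*Corollary 2:* Consider the Bernoulli scheme with parameter $p$ as $n\to\infty$. If $p=1/n$, then
$$E^+(P)\sim\Bigl(\frac{\ln n}{\ln\ln n}\Bigr)^2.$$
If $p=c\ln n/n$ with $c>0$ fixed, and $\mu_1>c$ is the zero of $\rho(x)=1+x-x\ln(x/c)-c$ used in [4], then
$$E^+(P)\sim\Bigl(\mu_1+\frac{(\mu_1-c)^2}2\Bigr)\frac{(\ln n)^2}{\ln\ln n}.$$

*Proof:* For integers $k\ge\max(2,np)$ with $k=O(\ln n)$, the Chernoff bound and Stirling's formula give
$$\ln\Pr\{|X|\ge k\}=-k\ln\frac k{np}+k-np+O(\ln k).$$
In the first case, (19) therefore holds with $K=\ln n/\ln\ln n$ and $\psi(t)=1-t$. In the second, it holds with $K=\mu_1\ln n$ and $\psi(t)=\rho(\max(c,t\mu_1))$. Using $\rho(\mu_1)=0$, we find
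$$\mu_1\int_0^1\psi=c+\int_c^{\mu_1}\rho=\frac{\mu_1}2+\frac{(\mu_1-c)^2}4.$$
Theorem 6 now gives both statements. ∎

We leave open whether $E^+(P)$ admits a formula like (5) for all symmetric distributions, including those whose relevant weights lie on many different scales.
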